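# Resonances Obstruct Bounded-Depth Spectral Filtering of One-Dimensional Parabolic PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spectral Filtering Operator (SFO) inverts a stable linear stencil with logarithmically many Hilbert modes, and four SFO layers perform well on nonlinear evolution equations. We ask for which nonlinear equations the logarithmic guarantee survives. We study scalar analytic parabolic equations on the circle, with worst-case error over a small $C^s$ ball of initial data around a constant equilibrium. Network size counts modes, channels, and the logarithms of the grid size, weights and Lipschitz constants. The pointwise maps are otherwise arbitrary.

We prove that a single resonant interaction between exponential solutions forces size $\varepsilon^{-\Omega(1)}$ for accuracy $\varepsilon$, at every fixed depth. For equations $u_t=\sum_j\partial_x^jA_j(u)$ this gives a complete classification. Polylogarithmic size takes one layer for linear equations, takes exactly two for the Burgers–Fokas–Yortsos family, and is impossible at any fixed depth for all others. The last case includes Allen–Cahn, Fisher–KPP and Cahn–Hilliard.

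## 1 Introduction

Neural operators learn the map from the data of a partial differential equation (PDE) to its solution. They alternate pointwise nonlinearities with nonlocal linear layers, and their efficiency depends on how few modes and channels those layers need.

Koren, Moschopoulos, Radinsky and Hazan [1] expand the nonlocal kernels in the eigenvectors of the Hilbert matrix, the Universal Spectral Basis (USB). They show that the Green's function of a stable three-point stencil is a linear dynamical system (LDS) in space, so that $\tilde O(\log(1/\varepsilon))$ modes suffice. Their one-dimensional benchmarks, however, are all nonlinear parabolic equations, and the link between theorem and experiments is an appeal to local linearization. This leaves a basic question:

*Which nonlinear PDEs can a fixed number of spectral filtering layers solve with polylogarithmically many modes and channels?*

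In this work, we show that the answer is governed by integrability. The Cole–Hopf formula solves Burgers' equation by two integrations, and each integration costs one layer. We prove a converse: any bounded-depth network of polylogarithmic size forces the equation to pass a classical integrability test at every order.

All results concern scalar analytic parabolic equations on the circle and small, finitely smooth data. The contributions are:

1. **An obstruction.** If one of an explicit sequence of rational functions has a pole off the coordinate hyperplanes, the best error at each fixed depth decays only algebraically in the size (Theorem 1). The bound is unconditional and holds for every activation and training method within the size budget.
2. **A classification.** For equations $u_t=\sum_j\partial_x^jA_j(u)$ of any even order, the depth needed for polylogarithmic size is $1$, $2$ or $\infty$. We list the equations in each case (Theorem 2).
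3. **The benchmarks.** With periodic boundary conditions, all four one-dimensional equations of [1] fall in the last case.

## 2 Related Work

**Spectral Filtering.** Hankel eigenvectors were introduced as filters for LDS in [2], extended to nonlinear dynamics in [3], and brought to PDEs in [1].

**Approximation Bounds for Neural Operators.** Furuya, Ozawa and Wang [4] approximate reaction–diffusion systems with polylogarithmic depth and polynomial spectral rank. Lanthaler and Stuart [5] prove lower bounds for worst-case operators in smoothness classes. Schaeffer [6] proves lower bounds over classes of semilinear equations, for parameters chosen continuously in the equation. Our lower bound holds for each individual resonant equation.

**Depth in Sequence Models.** Merrill, Petty and Sabharwal [7] give limits on state-space models that rest on a circuit complexity conjecture. Heo et al. [8] relate depth to the derived length of a Lie algebra. They obtain obstructions to exact simulation, an error lower bound for one layer, and upper bounds for deeper models. Their targets have a finite-dimensional state that moves along the sequence, which the solution operator of a parabolic PDE does not provide. Chen, Peng and Wu [9] prove unconditional bounds for multilayer decoder-only transformers on a composition task. Like them, we construct indistinguishable inputs one layer at a time.

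**Integrability.** The vanishing of interaction amplitudes on resonant varieties is the integrability test of Zakharov and Schulman [10]. Expansions in exponential solutions appear in Rosales [11]. Svinolupov [12] classified second-order evolution equations with higher symmetries. The exceptional equations in Theorem 2 and their linearizations are classical [13, 14]. What is new here is that efficient approximation implies the test. The use of nonlinear interactions to create artificial point sources comes from inverse problems [15].

## 3 Background

### 3.1 Solution Operators

On $\mathbb T=\mathbb R/\mathbb Z$, consider

$$u_t=F(u,\partial_xu,\dots,\partial_x^pu),\qquad u(0)=f. \tag{1}$$

Here $p\ge2$ is even, $F$ is real analytic near $0$, and $F(0)=0$. The linearization is $u_t=\omega(\partial_x)u$ for a polynomial $\omega$. We assume parabolicity: $\operatorname{Re}\omega(i\xi)\le C-c|\xi|^p$ with $c>0$. Other constant equilibria reduce to $0$ by a shift.

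By Schauder theory [16] and the analytic implicit function theorem, the solution depends analytically on small $f\in C^{p+1}(\mathbb T)$. The target is $\mathcal G(f)=u(1,\cdot)$. We fix any integer $s\ge p+2$ and any sufficiently small $\rho>0$, and consider inputs with $\|f\|_{C^s}\le\rho$.

### 3.2 Universal Spectral Basis

Let $H_n=(1/(i+j+1))_{0\le i,j<n}$ have orthonormal eigenvectors $\phi_l$ and decreasing eigenvalues $\mu_l(n)$. With absolute constants,

$$e^{-Cl}\le\mu_l(n)\le Ce^{-cl/\log(2n)}. \tag{2}$$

The upper bound is from [17]. The lower bound follows from interlacing and the classical estimate $\mu_l(l)\ge e^{-Cl}$ [18].

### 3.3 Spectral Filtering Networks

On the grid $x_i=i/n$, a network of **depth** $T$ computes vectors in $\mathbb R^d$:

$$v_i^0=\Psi_0(i,f(x_i)),\qquad v_i^q=\Psi_q\big(i,v_i^{q-1},(\mathcal K^qv^{q-1})_i\big),\quad 1\le q\le T,$$

$$(\mathcal K^qv)_i=\sum_{l=1}^L\Big(\Theta_l^{q,+}\sum_{j\le i}\phi_l[i-j]v_j+\Theta_l^{q,-}\sum_{j>i}\phi_l[j-i]v_j\Big).$$

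The output $\mathcal N(f)$ equals the first coordinate of $v_i^T$ on $[x_i,x_{i+1})$. The network has **size** at most $m$ if:

- $d,L\le m$ and $n\le2^m$;
- all matrices $\Theta$ have norm at most $2^m$;
- every map $\Psi_q(i,\cdot)$ is bounded by $2^m$ and is $2^m$-Lipschitz.

The pointwise maps may depend arbitrarily on position. Up to a constant factor in $m$, the model covers the lifting, residual MLPs, gates and stabilized layer normalization of [1], even with exponentially large weights. Define

$$\mathcal E_T(m)=\inf_{\text{depth }T,\ \text{size}\le m}\ \sup_{\|f\|_{C^s}\le\rho}\|\mathcal N(f)-\mathcal G(f)\|_{L^2(\mathbb T)}.$$

The **spectral depth** of (1) is the least $T\ge1$ for which accuracy $\varepsilon$ is attainable with size $(\log(1/\varepsilon))^{O(1)}$. It is $\infty$ if there is no such $T$.

## 4 The Spectral Depth of a PDE

### 4.1 From LDS Structure to Resonances

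An LDS kernel is built from exponentials, so we examine how exponentials interact under (1). Put

$$F_j(z_1,\dots,z_j)=D^jF(0)\big[(1,z_1,\dots,z_1^p),\dots,(1,z_j,\dots,z_j^p)\big],$$

$$\Omega_k(\zeta)=\sum_{i=1}^k\omega(\zeta_i)-\omega\Big(\sum_{i=1}^k\zeta_i\Big).$$

Define rational functions $a_k$ by $a_1=1$ and

$$\Omega_ka_k=\sum_{\pi}F_{|\pi|}\Big(\big(\textstyle\sum_{i\in S}\zeta_i\big)_{S\in\pi}\Big)\prod_{S\in\pi}a_{|S|}\big((\zeta_i)_{i\in S}\big), \tag{3}$$

where $\pi$ runs over partitions of $[k]=\{1,\dots,k\}$ into at least two blocks. In the formal solution generated by the waves $e^{\zeta_ix+\omega(\zeta_i)t}$, the product of $k$ distinct waves has coefficient $a_k$.

We call (1) **resonant** if some $a_k$ is not a Laurent polynomial in $\zeta_1,\dots,\zeta_k$. Poles at $\zeta_i=0$ are thus allowed. They correspond to integrations.

### 4.2 Main Theorems

**Theorem 1 (Resonance obstructs every fixed depth).** In the setting of Section 3, suppose (1) is resonant. For every $T\ge1$ there are $c,C,\gamma>0$, depending on $F,T,s,\rho$, such that

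$$c\,m^{-\gamma}\le\mathcal E_T(m)\le C\,m^{-1/2}\qquad(m\ge1).$$

For $T=1$, the lower bound holds as soon as $a_2$ is not a polynomial.

**Theorem 2 (Classification).** In the setting of Section 3, suppose (1) has the form $u_t=\sum_{j=0}^p\partial_x^jA_j(u)$ with analytic $A_j$. Exactly one of the following holds.

1. The equation is linear, and its spectral depth is $1$.
2. For some $\nu>0$, $c\in\mathbb R$ and $(\alpha,\beta)\ne(0,0)$, the equation is
$$u_t=\nu\,\partial_x^2\Big(\frac{u}{1+\alpha u}\Big)+\partial_x\Big(cu+\frac{\beta}{2}\frac{u^2}{1+\alpha u}\Big), \tag{4}$$
and its spectral depth is $2$.
3. The spectral depth is $\infty$, and the bounds of Theorem 1 hold for every $T$.

In cases 1 and 2, size $O(\log^2(1/\varepsilon))$ suffices at the stated depth.

The proofs are in Appendices A and B. The lower bounds also hold for circular convolution with USB modes, Fourier layers with $m$ modes, and LDS filters with $m$ states (see the remark after Lemma 5).

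### 4.3 Examples

| Equation on $\mathbb T$ | Right-hand side | Spectral depth |
|---|---|---|
| Heat | $\nu u_{xx}$ | $1$ |
| Burgers | $\nu u_{xx}-uu_x$ | $2$ |
| Damped Burgers | $\nu u_{xx}-uu_x-u$ | $\infty$ |
| Allen–Cahn | $\nu u_{xx}+5u-5u^3$ | $\infty$ |
| Diffusion–Reaction (Fisher–KPP) | $\nu u_{xx}+u(1-u)$ | $\infty$ |
| Cahn–Hilliard | $\partial_x^2(\kappa(u^3-u)-\nu u_{xx})$ | $\infty$ |
| Kuramoto–Sivashinsky | $-u_{xxxx}-u_{xx}-uu_x$ | $\infty$ |
| Diffusion–Sorption, near a positive constant | $\nu u_{xx}/(1+\kappa u^{\theta-1})$ | $\infty$ |

Here $\nu,\kappa>0$ and $0<\theta<1$. For the last row, substitute $w=u+\kappa u^\theta/\theta$, which the first and last pointwise maps can absorb. Then $w_t=\nu\,\partial_x^2(u(w))$, and $u(w)$ is not a Möbius function.

## 5 Conclusion

For the equations of Theorem 2, the polylogarithmic complexity of SFO survives at bounded depth exactly in the linear case and in the linearizable family (4). Local linearization cannot decide the matter, since the heat equation, Burgers' equation and $u_t=u_{xx}+u^2$ share a linearization and have spectral depths $1$, $2$ and $\infty$.

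The results have limitations. They concern worst-case error on finitely smooth inputs, and the exponent $\gamma$ from our proof grows rapidly with $T$. They are therefore compatible with the accuracy observed in [1]. The upper bounds count modes, channels and precision, and do not count the parameters inside the pointwise maps. We leave open the converse of Theorem 1 for general $F$, as well as systems and higher dimensions.

## A Theory: Resonance Obstructs Every Fixed Depth

### A.1 Proof idea

**Step 1: Resonance creates point sources.** Interleave $k$ oscillating combs of point sources. Each comb is damped quickly, but their joint interaction leaves a new point source of polynomial strength. Such sources can serve as the teeth of coarser combs, and resonance guarantees that the process never dies out.

**Step 2: A layer can be made blind to the new source.** A filtering layer sends only $m^{O(1)}$ bits out of an interval. If the interval holds more groups of combs than that, two sign patterns send the same message. We activate the interaction at a place where they differ.

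After $T$ rounds, the PDE distinguishes inputs that the network does not.

### A.2 Setup and Notation

**The first resonance.** Let $k$ be least such that $a_k$ is not Laurent. Choose $r\ge0$ so that $\tilde a_j=a_j\prod_i\zeta_i^r$ is a polynomial for all $j<k$. By (3), $B=\Omega_ka_k\prod_i\zeta_i^r$ is a polynomial. We claim that

$$\Omega_k\nmid B\prod_{i=1}^kP(\zeta_i)\quad\text{for every nonzero polynomial }P. \tag{5}$$

Otherwise the reduced denominator of $a_k$ is a product of factors $\zeta_i-c$. One of them has $c\ne0$, and it must divide $\Omega_k$. This is impossible, since $\Omega_k$ is symmetric and $\Omega_k(c,z,0,\dots,0)$ has degree $p-1$ in $z$.

For the last assertion of Theorem 1, take $T=1$, $k=2$ and $r=0$ instead. The proof then uses (5) only for $P=1$, where it is the hypothesis.

**The linear kernel.** We work on $\mathbb R$ until the last step. For $0<t\le1$ and all $j,M$, the kernel $G_t$ of $e^{t\omega(\partial)}$ satisfies

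$$|\partial^jG_t(x)|\le C_{j,M}\,t^{-(j+1)/p}(1+|x|t^{-1/p})^{-M}, \tag{6}$$

because the functions $\xi\mapsto e^{t\omega(i\xi t^{-1/p})}$ are bounded in Schwartz space. For a distribution $g$, put $\|g\|_{-J}=\sup_\xi\langle\xi\rangle^{-J}|\hat g(\xi)|$, where $\langle\xi\rangle=1+|\xi|$.

**Colored solutions.** For a polynomial $Q$, write

$$Q[v_1,\dots,v_j](x)=Q(\partial_1,\dots,\partial_j)\prod_iv_i(x_i)\Big|_{x_1=\dots=x_j=x}.$$

Let $K=k^T$. Take commuting symbols $\mathbf e_1,\dots,\mathbf e_K$ with $\mathbf e_i^2=0$, and put $\mathbf e_S=\prod_{i\in S}\mathbf e_i$. For $u=\sum_{S\ne\emptyset}\mathbf e_Su_S$, equation (1) becomes the triangular system

$$(\partial_t-\omega(\partial))u_S=\sum_\pi F_{|\pi|}\big[(u_{S'})_{S'\in\pi}\big], \tag{7}$$

summed over partitions of $S$ into at least two blocks. In this appendix, "solution" refers to (7). Data that are a multiple of a single $\mathbf e_S$ evolve linearly. On $\mathbb T$, differentiating (1) shows that the data $\sum_i\mathbf e_if_i$ give

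$$u_{[K]}(1)=D^K\mathcal G(0)[f_1,\dots,f_K].$$

**Orders of magnitude.** Let $h=m^{-5}$ with $m$ large. An integer $N>r$ will be fixed at the end. Implied constants may depend on $N$, but the exponents $C,C_j$ of $h$ never do.

A family of functions is *moderate* if its $C^j$ norm is $O(h^{-C_j})$ for every $j$. We write $u\approx v$ if $\|u-v\|_{C^j}=O(h^{N-C_j})$ for every $j$. For functions, $O(h^\infty)$ includes all derivatives. All bounds are uniform in the signs, weights and settings introduced below.

### A.3 Lemma 1: Separated data evolve independently

**Lemma 1.**

(a) On $\mathbb R$ or $\mathbb T$, moderate data have moderate solutions for $t\le1$. If a moderate function satisfies (7) and the initial condition up to $\approx$, then it is $\approx$ the solution.

(b) Fix $c>0$, and let $\ell\le1$ and $t\le(h\ell)^p$. A solution with moderate data is $O(h^\infty)$ at distance at least $c\ell$ from the support of the data. If $O(h^{-C})$ uniformly moderate data have supports at mutual distance at least $c\ell$, the solution for their sum is $\approx$ the sum of their solutions.

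*Proof.* For (a), apply Duhamel's formula to (7) and induct on $|S|$. We have $\|G_t\|_{L^1}=O(1)$, and each of the at most $K$ steps costs finitely many derivatives and moderate factors.

For (b), the mass of $|G_t|$ outside $|x|\le c\ell/K$ is $O(h^\infty)$ by (6). The same induction gives the first claim. Now insert the sum of the solutions into (7). Every residual term contains factors from two different solutions, and at each point one of these is $O(h^\infty)$. There are polynomially many such terms, so (a) applies. ∎

### A.4 Lemma 2: Comb interactions are stable

Fix a smooth, even, $2\pi$-periodic function $\chi:\mathbb R\to[0,1]$ that vanishes near $0$ and has $\chi(2\pi/k)\ne0$. Write $\chi(\eta)=\sum_b\chi_be^{-ib\eta}$. The coefficients are real, bounded by $1$, and rapidly decaying.

Call offsets $y_1,\dots,y_k\in\mathbb R$ *admissible* if they are distinct modulo $1$ and $y_k=0$. Let $8c_0$ be their least mutual distance modulo $1$. For small $\lambda>0$, define the combs

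$$\varphi_j=\sum_{b\in\mathbb Z}\chi_b\,\delta_{\lambda(b+y_j)},\qquad\hat\varphi_j(\xi)=e^{-i\lambda y_j\xi}\chi(\lambda\xi).$$

For $g$ supported in $|x|\le c_0\lambda$, put

$$v_j(t)=G_t*g*\varphi_j,\qquad W_\lambda[g](t)=\int_0^tG_{t-t'}*B[v_1(t'),\dots,v_k(t')]\,dt'.$$

When $g$ is smooth, the solution with data $\sum_{j\le k}\mathbf e_j\,\partial^r(g*\varphi_j)$ is

$$u_S=\tilde a_{|S|}[(v_j)_{j\in S}]\quad(S\subsetneq[k]),\qquad u_{[k]}=W_\lambda[g]. \tag{8}$$

Indeed, $(\partial_t-\omega(\partial))Q[(v_j)_{j\in S}]=(\Omega_{|S|}Q)[(v_j)_{j\in S}]$, so (7) reduces to (3). For $|S|\ge2$, the initial values vanish because the $g*\varphi_j$ have disjoint supports.

**Lemma 2.** Fix admissible offsets and an integer $J\ge0$. There is $C$ with the following property. If $g,\tilde g$ are distributions supported in $|x|\le c_0\lambda$, with $\|g\|_{-J},\|\tilde g\|_{-J}=O(1)$, then the integrals defining $W_\lambda$ converge in $L^1$, and for $t\le1$,

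$$\|W_\lambda[g](t)-W_\lambda[\tilde g](t)\|_{L^1}=O\big(\lambda^{-C}\|g-\tilde g\|_{-J}\big).$$

*Proof.* We have $|\langle g,\psi\rangle|\le C\|g\|_{-J}\|\psi\|_{W^{J+2,1}}$. Apply this to $\partial^jG_t(x-\cdot)$ times a cutoff supported in $[-2c_0\lambda,2c_0\lambda]$. By (6), for $j\le\deg B$ and all $M$,

$$|\partial^jG_t*g(x)|\le C_M\|g\|_{-J}(\lambda t)^{-C'}\big(1+t^{-1/p}(|x|-2c_0\lambda)_+\big)^{-M},$$

with $C'$ independent of $M$.

Expand $B[v_1,\dots,v_k]$ over the teeth of the combs. Teeth of different combs are at least $8c_0\lambda$ apart. At each $x$, one factor therefore gains $(t^{1/p}/\lambda)^M$, while the others remain integrable in $x$. Taking $M\ge pkC'$ removes the singularity at $t=0$. Sum over the teeth using $\sum|\chi_b|<\infty$. The estimate allows a different distribution in each of the $k$ arguments, so telescoping finishes the proof. ∎

### A.5 Lemma 3: Resonance creates a point source

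**Lemma 3.** For every nonzero real polynomial $P$, there are admissible offsets, integers $a$ and $J$, and a nonzero real polynomial $P^+$ with the following property. For each fixed $\upsilon\in[\frac12,1)$, as $\lambda\to0$,

$$\big\|\lambda^{-a}W_\lambda[P(\partial)\delta_0](\lambda^{\upsilon p})-P^+(\partial)\delta_0\big\|_{-J}=O(\lambda).$$

*Proof.* Let $B^*=B\prod_iP(\zeta_i)$ have degree $D$, and let $\tau=\lambda^{\upsilon p}$. Write $W$ for $W_\lambda[P(\partial)\delta_0](\tau)$.

*Rescaling.* For $\eta\in\mathbb R^{k-1}$ and $\theta\in\mathbb R$, put $\eta_k=\theta-\sum_{j<k}\eta_j$ and

$$\tilde B=\lambda^DB^*\Big(\frac{i\eta_1}\lambda,\dots,\frac{i\eta_k}\lambda\Big),\quad\tilde\Omega=\lambda^p\Omega_k\Big(\frac{i\eta_1}\lambda,\dots,\frac{i\eta_k}\lambda\Big),\quad X=\prod_{j=1}^k\chi(\eta_j).$$

Both $\tilde B$ and $\tilde\Omega$ are homogeneous polynomials in $(\lambda,\theta,\eta)$. With $\theta=\lambda\xi$ and $y=(y_1,\dots,y_{k-1})$,

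$$\hat W(\xi)=(2\pi)^{1-k}\lambda^{p+1-k-D}e^{\tau\omega(i\xi)}\int_0^{\tau/\lambda^p}\!\!\int_{\mathbb R^{k-1}}e^{t\tilde\Omega}\,\tilde B\,X\,e^{-iy\cdot\eta}\,d\eta\,dt. \tag{9}$$

At $\lambda=\theta=0$, $\tilde\Omega$ is a negative multiple of $\sum_{j\le k}\eta_j^p$. Also, $X$ vanishes on a fixed ball around $\eta=0$. Hence there is $c_1>0$ such that $\operatorname{Re}\tilde\Omega\le-c|\eta|^p$ outside that ball whenever $|\lambda|,|\theta|\le c_1$. In this range, the double integral in (9) equals $-\Phi+O(\lambda^\infty)$, where

$$\Phi(\lambda,\theta;y)=\lim_{t\downarrow0}\int e^{t\tilde\Omega}\,\frac{\tilde B}{\tilde\Omega}\,X\,e^{-iy\cdot\eta}\,d\eta.$$

To evaluate the limit, let $\Delta_j$ be the forward difference with step $2\pi$ in $\eta_j$, for any $j<k$. It commutes with multiplication by $X$. For large $\eta$, the $M$-th derivatives of $e^{t\tilde\Omega}\tilde B/\tilde\Omega$ are $O(|\eta|^{D-p-M})$, uniformly in $t\ge0$. Take $M=D+k$. Translating the integration variable and using dominated convergence gives

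$$(e^{2\pi iy_j}-1)^M\,\Phi=\int\Delta_j^M\big(X\tilde B/\tilde\Omega\big)\,e^{-iy\cdot\eta}\,d\eta. \tag{10}$$

The integrand and all its $(\lambda,\theta)$-derivatives are $O(\langle\eta\rangle^{-p-k})$. So $\Phi$ is smooth in $(\lambda,\theta)$ near $(0,0)$.

*Nonvanishing.* Suppose the Taylor series of $\Phi$ at $(0,0)$ vanishes for every admissible $y$. Such $y$ are dense in $\mathbb R^{k-1}$. By (10) and uniqueness of Fourier transforms, every $(\lambda,\theta)$-Taylor coefficient of $X\tilde B/\tilde\Omega$ is annihilated by each $\Delta_j^M$. It is therefore a polynomial in $\eta$ on the coset

$$\Gamma=(2\pi/k,\dots,2\pi/k)+2\pi\mathbb Z^{k-1}.$$

On $\Gamma$, the factor $X$ depends only on $\theta$ and is nonzero at $\theta=0$. So every Taylor coefficient of $\tilde B/\tilde\Omega$ also agrees with a polynomial on $\Gamma$. These coefficients are rational in $\eta$, and $\Gamma$ is Zariski dense, so they are polynomials.

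A coefficient of order $o$ is homogeneous of degree $D-p-o$, and hence vanishes for $o>D-p$. Thus $\tilde B/\tilde\Omega$ is a polynomial. Setting $\lambda=1$ contradicts (5).

*Conclusion.* Choose $y$ with a nonzero Taylor series, and let $\Phi_o$ be its lowest nonzero homogeneous part, of degree $o$. For $|\xi|\le c_1/\lambda$,

$$\Phi(\lambda,\lambda\xi;y)=\lambda^o\big(\Phi_o(1,\xi)+O(\lambda\langle\xi\rangle^{o+1})\big).$$

Since $\tau\le\lambda$, the factor $e^{\tau\omega(i\xi)}$ is bounded and equals $1+O(\lambda\langle\xi\rangle^p)$. Set

$$a=p+1-k-D+o,\qquad P^+(i\xi)=-(2\pi)^{1-k}\Phi_o(1,\xi).$$

This proves the estimate for $|\xi|\le c_1/\lambda$. For larger $|\xi|$, Lemma 2 gives $|\hat W|=O(\lambda^{-C})$, and $\lambda^{-1}=O(\langle\xi\rangle)$. Enlarging $J$ covers this range. Finally, $P^+$ is real because $W$ is real. ∎

**Profiles.** Start with $P_0=1$ and $J_0=1$. Apply Lemma 3 repeatedly to obtain $P_q=P_{q-1}^+$, offsets, and integers $J_q$, for $1\le q\le T$. None of these depends on $h$.

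Choose scales $\lambda_q=h^{b_q}$, with $b_T=14$ and each $b_{q-1}$ sufficiently large in terms of $b_q$. Put

$$\tau_q=(\lambda_qh^{-5})^p,\qquad t_q=\tau_1+\dots+\tau_q,\qquad t_0=0.$$

Let $g_0$ be a fixed smooth bump of mass $1$, rescaled to $[-\lambda_0,\lambda_0]$. Let $\psi$ be a smooth cutoff supported in $[-1,1]$ and equal to $1$ near $0$. Define

$$g_q(x)=\lambda_q^{r+1}\,\psi(h^6x/\lambda_q)\,W_{\lambda_q}[g_{q-1}](\tau_q,x).$$

By (6) and the decay of $\chi_b$, the $j$-th derivative of the last factor is $O\big(h^{-C_j}(1+h^5|x|/\lambda_q)^{-M}\big)$ for every $M$. So $g_q$ is moderate, and the cutoff changes it by $O(h^\infty)$, also in $L^1$.

There are exponents $\gamma_q$ such that

$$\|h^{-\gamma_q}g_q-P_q(\partial)\delta_0\|_{-J_q}=O(\lambda_q). \tag{11}$$

This is clear for $q=0$. Since $W_\lambda$ is homogeneous of degree $k$ in $g$, Lemmas 2 and 3 give the next case with error $O(\lambda_q+\lambda_{q-1}\lambda_q^{-C})$. That is $O(\lambda_q)$ by the choice of $b_{q-1}$. Nothing in this construction depends on $N$.

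### A.6 Lemma 4: Any two sign words suffice to control a source

A **dial** of level $q$ has a center $z$, a color set $S\subseteq[K]$ with $|S|=k^q$, and an interval $|x-z|\le\lambda_qh^{-4}$. It is a moderate family of data $\sum_{i\in S}\mathbf e_if_i^c$, supported in that interval and indexed by a setting $c\in[-1,1]$, whose solutions satisfy

$$u(t_q)\approx c\,\mathbf e_S\,\partial^rg_q(\cdot-z).$$

At level $0$ we use the data $c\,\mathbf e_i\,\partial^rg_0(\cdot-z)$.

We now lay out a dial of level $q\ge1$, centered at $0$ for simplicity. Write $\lambda=\lambda_q$, and split $S$ into sets $S_1,\dots,S_k$ of equal size.

- A **gadget** at site $z$ consists of level-$(q-1)$ dials of color $S_i$ centered at $z+\lambda(b+y_i)$, for $i\le k$ and $|b|\le1/h$.
- The gadget has a **sign** $\sigma_z=\pm1$ and a **weight** $w_z\in[-1,1]$. Its dial $(i,b)$ is set to $\sigma_z\chi_b$ if $i=1$, to $w_z\chi_b$ if $i=2$, and to $\chi_b$ otherwise.
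- For $1\le j\le N$ and $1\le l\le\lceil N\log_2(1/h)\rceil$, the **bank** $(j,l)$ consists of the gadgets at the sites
$$\frac{j}{2N}\lambda h^{-4}+l\lambda h^{-3}+b\lambda h^{-2},\qquad1\le b\le1/h.$$

The signs in a bank form a word in $\{\pm1\}^{1/h}$. For small $h$, the intervals of the constituent dials are disjoint and lie in $|x|\le\lambda h^{-4}$.

**Lemma 4.** Suppose the constituent dials are given, together with any two distinct sign words in each bank. Then all weights can be fixed so that a level-$q$ dial results from selecting one of the two words in each bank as a function of $c$.

*Proof.* We first find the solution for arbitrary signs and weights. Put $W=W_\lambda[g_{q-1}]$ and $\tau'=(\lambda/h)^p$.

Up to time $t_{q-1}\le(h\lambda)^p$, the constituent dials evolve independently by Lemma 1. At that time each gadget is $\approx$ a translate of the data in (8), with $\mathbf e_i$ replaced by $\mathbf e_{S_i}$ and the first two combs multiplied by $\sigma_z$ and $w_z$. The omitted teeth $|b|>1/h$ contribute $O(h^\infty)$.

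For a further time $\tau'$, the gadgets evolve independently, by Lemma 1 with $\ell=\lambda h^{-2}$. Each $\hat v_i$ is supported in $|\xi|\ge c/\lambda$, so $v_i(t)=O(h^\infty)$ for $\tau'\le t\le1$. By (8), only the coefficient of $\mathbf e_S$ survives, and from then on it evolves linearly. Therefore

$$u(t_q)\approx\mathbf e_S\sum_z\sigma_zw_z\,\overline W(\cdot-z),\qquad\overline W=G_{\tau_q-\tau'}*W(\tau'). \tag{12}$$

The same decay of $v_i$ gives $\lambda^{r+1}\overline W=g_q+O(h^\infty)$. By (6),

$$\|\partial^j\overline W\|_\infty=O\big(h^{-C}(h^5/\lambda)^j\big),\quad\text{with $C$ independent of }j. \tag{13}$$

In bank $(j,l)$, choose a site $z_{jl}$ where the two words differ. Label the words $+$ and $-$ by their sign there. For each $l$, choose numbers $w_{jl}$ such that

$$\sum_{j=1}^Nw_{jl}\,Q(-z_{jl})=\lambda^{r+1}Q^{(r)}(0)\quad\text{for all polynomials }Q\text{ of degree}<N.$$

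Since $z_{jl}=\lambda h^{-4}(j/(2N)+o(1))$, the rescaled Vandermonde system has a bounded inverse. Thus $w_{jl}=O(\lambda)$, and $|w_{jl}|\le1$ for small $h$. Taylor's theorem and (13) give

$$\sum_jw_{jl}\,\overline W(\cdot-z_{jl})\approx\lambda^{r+1}\partial^r\overline W\approx\partial^rg_q.$$

Give the site $z_{jl}$ the weight $2^{-l}w_{jl}$, and give all other sites weight $0$. For $c\in[-1,1]$, write $c=\sum_l\varsigma_l2^{-l}+O(h^N)$ with $\varsigma_l=\pm1$. Use the word $\varsigma_l$ in every bank $(j,l)$. Then (12) is $\approx c\,\mathbf e_S\,\partial^rg_q$. ∎

### A.7 Lemma 5: A layer sends few numbers out of an interval

**Lemma 5.** Fix $C_1$ and let $\vartheta=2^{-C_1m}$, $L\le m$ and $n\le2^m$. For each interval $I$ of grid indices, there is a subspace $E_I\subseteq\mathbb R^I$ of dimension $O(m^2)$ with the following property. For every $i\notin I$ and $l\le L$, the vector $(\phi_l[|i-j|])_{j\in I}$ lies within Euclidean distance $\vartheta$ of $E_I$.

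*Proof.* Up to reversal, the vector is $(\phi_l[b+j])_{0\le j<|I|}$ for some $b$. The eigenvalue equation gives

$$\phi_l[b+j]=\frac1{\mu_l(n)}\sum_{j'<n}\frac{\phi_l[j']}{(b+j')+j+1}.$$

So it is a restriction of $H_{2n}w$ for some $w$ of norm $1/\mu_l(n)$. Its distance from the span of the restrictions of the top $R$ eigenvectors of $H_{2n}$ is at most $\mu_{R+1}(2n)/\mu_l(n)$, and is zero if $R=2n$. By (2), some $R=O(m^2)$ makes this at most $\vartheta$. Let $E_I$ be the sum of that span and its reversal. ∎

**Remark (Other layers).** Lemma 5 and a $2^{O(m)}$ bound on entries are the only properties of the filters used below. The same proof applies to the circular filters $\phi_l[(i-j)\bmod n]$. For $m$ Fourier modes, or an LDS with $m$ states in each direction, the lemma holds exactly with dimension $O(m)$.

### A.8 Proof of the lower bound in Theorem 1

Fix a network of depth $T$ and size $m$, with worst-case error $\varepsilon$. Lay out one level-$T$ dial of color $[K]$ centered at $1/2$. This recursively fixes the positions and colors of all lower dials.

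Every input $\sum_i\mathbf e_if_i$ considered below consists of disjoint level-$0$ bumps with coefficients in $[-1,1]$. Hence $\|f_i\|_{C^s}=O(h^{-C})$. Put $\kappa=h^N$, and run the network on each of the $2^K$ real inputs

$$\kappa\sum_{i\in S}f_i,\qquad S\subseteq[K].$$

These lie in the input ball when $N$ and $m$ are large. Let $V_i^q$ collect the $2^K$ hidden states at layer $q$ and grid point $i$.

**Claim.** The dials can be constructed so that, for each $q$ and $i$, changing the settings of the level-$q$ dials whose intervals do not contain $x_i$ changes $V_i^q$ by at most $\vartheta_q$. Here $\vartheta_0=0$ and $\vartheta_q=2^{Cm}(\vartheta_{q-1}+\vartheta)$, with $C$ independent of $C_1$, for all large $m$.

For $q=0$ this holds because $\Psi_0$ is pointwise. Assume it for $q-1$. Define $\tilde V_i$ as $V_i^{q-1}$ with all level-$(q-1)$ dials not containing $x_i$ set to $0$. Then $\tilde V_i$ depends on at most one dial and is within $\vartheta_{q-1}$ of $V_i^{q-1}$.

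Let $I$ be the set of grid indices in the interval of a level-$q$ dial. Its *message* is the list of inner products of the channels of $\tilde V|_I$ with an orthonormal basis of $E_I$. The message has $O(m^3)$ coordinates.

Since each $\tilde V_i$ depends on at most one dial, the message splits into a sum. Each bank contributes one term that depends only on its sign word, namely the sum over the intervals of its first combs. The rest depends only on the weights. Every term has coordinates bounded by $2^{2m}$.

Rounded to precision $\vartheta$, a bank's term takes $2^{O(m^4)}$ values. The bank has $2^{1/h}=2^{m^5}$ words, so two distinct words have the same rounded value. Apply Lemma 4 with these pairs. As the setting of the resulting dial varies, the weights stay fixed, and each coordinate of its message varies by $O(\vartheta\log m)$.

By Lemma 5, the contribution of $I$ to $(\mathcal K^q\tilde V)_i$ then varies by at most $2^{O(m)}\vartheta$ for every $i\notin I$. At most $n$ intervals contain grid points. Sum over them, replace $\tilde V$ by $V^{q-1}$, and use the Lipschitz bound on $\Psi_q$. This proves the claim.

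Choose $C_1$ so that $\vartheta_T\le2^{-m}$. Let $f^+$ and $f^-$ be the data of the top dial at settings $1$ and $-1$. For each of the $2^K$ runs, the outputs for $f^+$ and $f^-$ differ by at most $2^{-m}$ on $[0,1/4]$.

We now compare the true solutions. By Lemma 1(b), up to time $t_T$ the solutions on $\mathbb R$ are $O(h^\infty)$ outside $[3/8,5/8]$. Cutting off, periodizing and applying Lemma 1(a) transfers them to $\mathbb T$. From time $t_T$ they evolve linearly, so

$$D^K\mathcal G(0)[f_1^\pm,\dots,f_K^\pm]\approx\pm\,e^{(1-t_T)\omega(\partial)}\partial^rg_T(\cdot-\tfrac12).$$

By (11), $h^{-\gamma_T}$ times the right side converges uniformly to $\pm Z$, where $Z$ has Fourier coefficients

$$e^{\omega(i\xi)}(i\xi)^rP_T(i\xi)e^{-i\xi/2},\qquad\xi\in2\pi\mathbb Z.$$

The function $Z$ is real analytic and not identically zero. Hence $\|Z\|_{L^2(0,1/4)}>0$.

Analyticity of $\mathcal G$ also gives

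$$D^K\mathcal G(0)[f_1,\dots,f_K]=\kappa^{-K}\sum_{S\subseteq[K]}(-1)^{K-|S|}\,\mathcal G\Big(\kappa\sum_{i\in S}f_i\Big)+O(\kappa h^{-C}).$$

Subtract these identities for $f^+$ and $f^-$, replace $\mathcal G$ by the network, and take norms on $[0,1/4]$. The result is

$$c\,h^{\gamma_T}\le2^K\kappa^{-K}(2\varepsilon+2^{-m})+O(h^{N-C}).$$

Neither $C$ nor $\gamma_T$ depends on $N$. Fix $N$ large, with $N>C+|\gamma_T|$. For large $m$ we obtain

$$\varepsilon\ge c'\,h^{\gamma_T+KN}=c'\,m^{-5(\gamma_T+KN)}.$$

Monotonicity of $\mathcal E_T$ extends the bound to all $m$. ∎

## B Theory: Upper Bounds and Classification

### B.1 Lemma 6: One layer computes integrals

**Lemma 6.** Let $n=\lceil\varepsilon^{-2}\rceil$. With $L=O(\log^2(1/\varepsilon))$, one layer computes $\int_0^{x_i}v$ and $\int_0^1v$ from the samples of a Lipschitz function $v$ on $[0,1]$. The error is $O(\varepsilon^2\|v\|_{W^{1,\infty}})$.

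*Proof.* We use the argument of [2]. Let $Q(z)$ be the squared distance from $(z^j)_{j<n}$ to the span of the top $L$ modes. Then $\int_0^1Q=\sum_{l>L}\mu_l(n)$. On $[0,1]$ we have $0\le Q\le n$ and $|Q'|\le2n^2$, so

$$Q(1)^2\le4n^2\sum_{l>L}\mu_l(n).$$

By (2), the stated $L$ approximates the all-ones filter to within $\varepsilon^2$. Dividing by $n$ and using one or both directions gives the two Riemann sums. ∎

In the constructions below, each pointwise map is bounded and Lipschitz on a set containing its exact and computed arguments. We extend it coordinatewise by McShane's theorem and clip it.

**Proof of the upper bound in Theorem 1.** Use Lemma 6 with $\varepsilon=e^{-c\sqrt m}$ to compute the Fourier coefficients of $f$ up to order $m/3$. The final pointwise map applies $\mathcal G$ to this Fourier sum and evaluates at $x_i$. Since $s\ge p+2$, the sum is within $O(m^{-1}\log m)$ of $f$ in $C^{p+1}$, where $\mathcal G$ is locally Lipschitz. ∎

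**Linear equations.** Here $\mathcal G$ multiplies Fourier coefficients by $e^{\omega(i\xi)}$. So $O(\log(1/\varepsilon))$ coefficients suffice, and the size is $O(\log^2(1/\varepsilon))$.

### B.2 Lemma 7: The family (4) has spectral depth two

**Lemma 7.** Equation (4) admits networks of depth $2$, size $O(\log^2(1/\varepsilon))$ and error $\varepsilon$. At depth $1$, the lower bound of Theorem 1 holds.

*Proof.* The term $cu_x$ only translates the solution. We therefore solve the equation with $c=0$ and evaluate at $x+c$.

We recall the linearization of [13, 14]. Lift $u$ to $\mathbb R$, and define $U$ by

$$U_x=u,\qquad U_t=\frac{\nu u_x}{(1+\alpha u)^2}+\frac\beta2\frac{u^2}{1+\alpha u},\qquad U(0,x)=U_0(x):=\int_0^xf.$$

For small data, $y=x+\alpha U$ is a change of variable. Write $U(t,x)=V(t,y)$. Then

$$V_y=\frac u{1+\alpha u},\qquad V_{yy}=\frac{u_x}{(1+\alpha u)^3},\qquad V_t=\frac{U_t}{1+\alpha u}=\nu V_{yy}+\frac\beta2V_y^2.$$

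Let $E(v)=\int_0^ve^{\beta w/(2\nu)}dw$. The function $Y=E(V)$ solves $Y_t=\nu Y_{yy}$ and grows at most exponentially. Let $G$ be the corresponding heat kernel at time $1$, and put $M=\int_0^1f$. Since $U_0(x+j)=U_0(x)+jM$,

$$Y(1,y)=\int_0^1\sum_{j\in\mathbb Z}G\big(y-x-j-\alpha(U_0(x)+jM)\big)\,E\big(U_0(x)+jM\big)\,(1+\alpha f(x))\,dx.$$

The integrand is a smooth function of $(x,f(x),U_0(x),M)$ when the last three arguments are small. The function $Y(1,\cdot)$ is entire, and is $O(\rho)$ on each fixed disc.

The first layer computes $U_0(x_i)$ and $M$. The second computes $Y(1,y)$, with error $O(\varepsilon^2)$, at $O(\log(1/\varepsilon))$ Chebyshev nodes of $[c-1,c+2]$. Interpolation recovers $Y(1,\cdot)$ on this interval to $O(\varepsilon)$ in $C^2$, since it converges geometrically and amplifies node errors only polynomially in the degree.

The final pointwise map forms $V=E^{-1}(Y)$, solves $y-\alpha V(y)=x_i+c$, and outputs $V_y/(1-\alpha V_y)$. For small $\rho$, these operations are Lipschitz in the $C^2$ norm of $Y$. This proves the upper bound.

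For the lower bound, put $z=\zeta_1+\zeta_2$. Then

$$a_2=\frac{\beta z-2\nu\alpha z^2}{-2\nu\zeta_1\zeta_2},$$

which is not a polynomial when $(\alpha,\beta)\ne(0,0)$. ∎

### B.3 Proof of Theorem 2

Suppose the equation is nonlinear, and that the algebraic lower bound fails for some $T$. By Theorem 1, every $a_k$ is Laurent. It remains to show that the equation is (4).

For this class,

$$F_k(z_1,\dots,z_k)=Q_k(z_1+\dots+z_k),\qquad Q_k(z)=\sum_jA_j^{(k)}(0)z^j.$$

Let $k\ge2$ be least with $Q_k\ne0$, and write $z=\sum_i\zeta_i$. Then $a_k=Q_k(z)/\Omega_k$. Since $a_k$ is Laurent, unique factorization shows that

$$\Omega_k=(\text{monomial in }\zeta)\times(\text{polynomial in }z). \tag{14}$$

**The order is two.** The top homogeneous part of $\Omega_k$ is a nonzero multiple of $\sum_i\zeta_i^p-z^p$. It does not vanish at $(1,-1,0,\dots,0)$, so it is not divisible by $z$. By (14) it is a monomial. It contains both $\zeta_1^{p-1}\zeta_2$ and $\zeta_1\zeta_2^{p-1}$, so $p=2$.

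**There is no reaction term.** Put $\nu=A_2'(0)>0$ and $r_j=A_0^{(j)}(0)$, so that $r_0=0$. For every $j\ge2$,

$$\Omega_j=(j-1)r_1-2\nu\sum_{i<i'}\zeta_i\zeta_{i'}.$$

If $r_1\ne0$, the monomial in (14) is constant. But $\Omega_k$ is not a polynomial in $z$. Hence $r_1=0$, and

$$a_2=-\frac{Q_2(\zeta_1+\zeta_2)}{2\nu\zeta_1\zeta_2}.$$

Evaluate (3) at order three at the point $(2w,2w,-w)$, with $w\ne0$. There $\Omega_3=0$ and all Laurent polynomials are finite, so

$$Q_3(3w)=\frac{Q_2(3w)}{2\nu}\Big(3A_2''(0)-\frac{3r_2}{4w^2}\Big). \tag{15}$$

Since $Q_2(0)=r_2$, letting $w\to0$ gives $r_2=0$.

Suppose now that $j\ge3$ is least with $r_j\ne0$. Evaluate (3) at order $j$, taking $\zeta_1,\dots,\zeta_j$ to be the $j$-th roots of unity. There $z=0$ and $\Omega_j=0$, so the left side vanishes. On the right, $Q_i(0)=r_i=0$ for $i<j$, and only the term $r_j$ remains. This is a contradiction, so $A_0\equiv0$.

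**Diffusion and flux.** Identity (15) now reads $2\nu Q_3=3A_2''(0)Q_2$. Every small constant is an equilibrium, and the input ball contains a ball around it. Theorem 1 therefore applies at each such constant, and so does the derivation of (15). Comparing coefficients gives, near $0$,

$$2A_2'A_2'''=3(A_2'')^2,\qquad2A_2'A_1'''=3A_2''A_1''.$$

These equations say that $\big((A_2')^{-1/2}\big)''=0$ and $\big(A_1''(A_2')^{-3/2}\big)'=0$. Hence

$$A_2'=\nu(1+\alpha u)^{-2},\qquad A_1''=\beta(1+\alpha u)^{-3}.$$

Integrating gives (4), and $(\alpha,\beta)\ne(0,0)$ because the equation is nonlinear. Section B.1 and Lemma 7 supply the depths and sizes in cases 1 and 2. ∎
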